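# Covering a Matroid Intersection from Short Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the matroid intersection cover problem when each matroid is summarized separately and the cover must be computed from the summaries alone. We show that every loopless matroid with cover number $\alpha$ has a reduction in which each element lies in at most $(e\alpha)^{g-1}$ circuits of size $g$. Using this reduction and shared randomness, we summarize any loopless $n$-element matroid in $O(n^{1+\epsilon}\log^3 n)$ expected bits, for $0<\epsilon\le 1/3$. From the summaries of any $k$ matroids, a polynomial-time algorithm finds an $O(k/\epsilon)$-approximate cover with probability at least $1-1/n$. Our construction of the summaries takes exponential time. We also prove that, even for two matroids, a constant approximation ratio requires summaries of $n^{1+\Omega(1)}$ bits, and of $2^{\Omega(n)}$ bits if no randomness is used.

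*Keywords:* Matroid Intersection, Cover Number, Sketching, Local Lemma

## 1. Introduction

The **cover number** $\alpha(M)$ of a matroid $M$ on a ground set $X$ is the least number of independent sets whose union is $X$. Throughout, $|X|=n\ge2$, input matroids have no loops, and $e$ is the base of the natural logarithm. In the matroid intersection cover problem we are given matroids $M_1,\dots,M_k$ on $X$, and we want to cover $X$ with few sets that are independent in all of them.

Im, Moseley and Pruhs [16] approached this problem by replacing each matroid with a partition of $X$. Each partition is chosen without knowledge of the other matroids and takes $O(n\log n)$ bits to write down. For graphic, laminar and transversal matroids, the cover is then computed from the partitions alone. Suitable partitions do not exist for all matroids. We ask whether some other short description can take their place.

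> **Matroid Summary Problem:** Each of $k$ parties holds one matroid $M_i$ on $X$ and, without seeing the other matroids, writes a summary of it. A decoder that sees only the summaries must cover $X$ with $O(\sum_i\alpha(M_i))$ sets, each independent in every $M_i$. The objective is to minimize the length of the summaries.

It is not evident that polynomial length is possible, since most matroids take exponentially many bits to describe [18]. We show that with shared randomness, length $n^{1+\epsilon}$ suffices for every fixed $\epsilon>0$, and length $n^{1+o(1)}$ does not.

### 1.1. Background

A $(b,c)$-decomposition of $M$ is a partition of $X$ into parts of size at most $c\,\alpha(M)$ such that every set with at most one element per part is a union of $b$ independent sets [16]. Given $(1,c)$-decompositions, greedy coloring finds a cover with at most $c\sum_i\alpha(M_i)$ sets. When $b>1$, the algorithm of [16] must also consult the matroids.

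Graphic matroids and gammoids, which include laminar and transversal matroids, have $(1,2)$-decompositions [9, 16, 19]. Binary matroids need not have $(1,O(1))$-decompositions [1], or even $(O(1),O(1))$-decompositions [20]. The same holds over every finite field [25].

Later algorithms work with the matroids directly. Two matroids always have a cover of size $\alpha(M_1)+\alpha(M_2)$ [10]. Arndt et al. [4] gave the first polynomial-time algorithm for general matroids whose ratio depends only on $k$. The best general bound is now $1+\sum_i(\alpha(M_i)-1)$. It was proved existentially in [2], algorithmically in [3] when all but one of the matroids are given by representations, and algorithmically for all matroids in [8].

These results need full access to the matroids. Using them for our problem means sending up to $\Theta(n^2)$ bits for a binary matroid, and exponentially many bits in general. We know of no earlier solution of subexponential length for general matroids.

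### 1.2. Our Results

We first fix the model.

**Definition 1.** *A summary scheme consists of an encoder and a decoder that share a random string. The encoder maps a matroid on $X$ to a bit string, its summary. The decoder maps the summaries of $M_1,\dots,M_k$ to a partition of $X$.*

- *The output is $\lambda$-good if it has at most $\lambda\sum_i\alpha(M_i)$ classes, each independent in every $M_i$.*
- *The size of the scheme is the maximum, over all matroids, of the expected length of the summary.*

The matroids are fixed before the random string is drawn. A $\lambda$-good output is a $k\lambda$-approximate cover, because the optimum is at least $\max_i\alpha(M_i)$. Conversely, a $\lambda$-approximate cover is $\lambda$-good, by the bounds above.

Our summaries rest on a relaxation of $(1,c)$-decompositions.

**Definition 2.** *A matroid $Q$ on $X$ is a reduction of $M$ if every independent set of $Q$ is independent in $M$. A loopless matroid $Q$ is $d$-sparse if every element $x$ satisfies*
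$$\sum_{C\ni x} d^{\,1-|C|}\le 1,$$
*where the sum is over the circuits of $Q$ containing $x$.*

In a $d$-sparse matroid, each element lies in at most $d^{g-1}$ circuits of size $g$. A $(1,c)$-decomposition is a $c\,\alpha(M)$-sparse reduction whose circuits all have size two. In Section 3 we show that if longer circuits are allowed, a sparse reduction always exists.

**Theorem 3.** *Every loopless matroid $M$ has an $e\,\alpha(M)$-sparse reduction of the same rank.*

Linear dependence on $\alpha(M)$ is necessary, as a single parallel class shows. The reduction is found by contracting a flat that minimizes a weighted count of independent sets, and then recursing inside that flat.

Sparsity is the kind of condition required by the Lovász local lemma. A sparse matroid may still have exponentially many circuits, but a resampling algorithm whose random choices are fixed in advance is likely to need very few of them. This leads to our main result, proved in Section 4.

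**Theorem 4.** *For every $0<\epsilon\le1/3$ there is a summary scheme of size $O(n^{1+\epsilon}\log^3 n)$ whose output, on any number of loopless matroids, is $(22/\epsilon)$-good with probability at least $1-1/n$. The decoder runs in time polynomial in $n$ and the total length of the summaries.*

The encoder does not need to know $k$. It uses exhaustive search, and we do not claim that it is efficient. Section 5 shows that neither the factor $n^\epsilon$ nor the randomness can be removed.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every integer $\lambda\ge2$, there is a $\gamma>0$ for which the following hold for all sufficiently large $n$.*

1. *A scheme whose output on every pair of loopless matroids is $\lambda$-good with probability at least $1/2$ has size at least $n^{1+c/(\lambda^2\log\lambda)}$.*
2. *A scheme that uses no randomness, and whose output on every such pair is $\lambda$-good, has size at least $2^{\lfloor\gamma n\rfloor}-2$.*

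*Both bounds hold even if the second matroid is a partition matroid that the decoder knows in full.*

Thus, for each large constant $\lambda$, the optimal size is $n^{1+\lambda^{-\Theta(1)}}$ with shared randomness and $2^{\Theta(n)}$ with no randomness. Section 6 gives some further consequences.

## 2. Related Results

Replacing a matroid by a direct sum of minors along a chain is a familiar device. The closest use to ours is the online contention resolution scheme of Feldman, Svensson and Zenklusen [13]. Their chain limits the probability that an independently sampled set spans a given element, while ours limits the number of circuits. Our counting step assigns disjoint events to circuits and bounds their probabilities from below. We take this idea from the cutset bound of Easo, Severo and Tassion [11]; see also Karger and Stein [17].

Our decoder is the algorithm of Moser and Tardos [21], and we analyze it with their witness trees. Storing only the constraints that can be violated under presampled colors is the idea behind the palette sparsification of Assadi, Chen and Khanna [5] for graphs.

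Balcan and Harvey [6] showed that polynomial-size sketches cannot approximate all matroid rank functions within a factor much below $n^{1/3}$. So a short summary cannot work by approximating the rank function. The matroids in our lower bound are a variant of theirs, defined through Hrushovski's predimension function [14]. The lower bound also uses an elementary form of the container method [7, 24].

Huang and Sellier [15] study communication for maximum-cardinality matroid intersection. In their model the elements, rather than the matroids, are divided between the parties.

## 3. Constructing Sparse Reductions

In this section we prove Theorem 3. We use standard matroid terminology [23]. Fix $\alpha\ge1$, and for any matroid $Q$ let
$$Z(Q)=\sum_{I\text{ independent in }Q}\alpha^{-|I|}.$$

Let $M$ be a loopless matroid on a nonempty set $X$, with rank function $r$ and cover number at most $\alpha$. Choose a flat $F$ of $M$ that minimizes
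$$\Phi(F)=e^{r(F)}\,Z(M/F).$$
We first check that contracting $F$ leaves some elements.

**Lemma 6.** *The flat $F$ is not $X$.*

*Proof.* The empty set is a flat, since $M$ is loopless. Also $|X|\le\alpha\, r(X)$, since at most $\alpha$ independent sets cover $X$. Therefore
$$\Phi(\emptyset)\le(1+1/\alpha)^{|X|}<e^{|X|/\alpha}\le e^{r(X)}=\Phi(X).\qquad\square$$

**Lemma 7.** *The matroid $Q=M/F$ is $e\alpha$-sparse.*

*Proof.* Since $F$ is a flat, $Q$ is loopless. Draw an independent set $I$ of $Q$ with probability $\alpha^{-|I|}/Z(Q)$.

Let $S$ be independent in $Q$, and let $F'$ be the closure of $F\cup S$ in $M$. Then $r(F')=r(F)+|S|$, and $M/F'$ has the same independent sets as $Q/S$. So $\Phi(F')\ge\Phi(F)$ says that $Z(Q/S)\ge e^{-|S|}Z(Q)$. Hence
$$\Pr[S\subseteq I]=\frac{\alpha^{-|S|}Z(Q/S)}{Z(Q)}\ge(e\alpha)^{-|S|}.$$

Now fix an element $x$ of $Q$. The set $I\cup\{x\}$ contains at most one circuit. So the events $C\setminus\{x\}\subseteq I$, for the circuits $C$ containing $x$, are pairwise disjoint. Each set $C\setminus\{x\}$ is independent, and thus
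$$1\ge\sum_{C\ni x}\Pr[C\setminus\{x\}\subseteq I]\ge\sum_{C\ni x}(e\alpha)^{1-|C|}.\qquad\square$$

*Proof of Theorem 3.* We keep $\alpha$ fixed and use induction on $|X|$, over all loopless matroids with cover number at most $\alpha$. The case of an empty ground set is trivial. Otherwise choose $F$ as above. By Lemma 6 and induction, $M|F$ has an $e\alpha$-sparse reduction $Q'$ of rank $r(F)$.

The direct sum $Q'\oplus(M/F)$ has rank $r(X)$. It is a reduction of $M$, because the union of an independent set of $M|F$ and an independent set of $M/F$ is independent in $M$. Each of its circuits is a circuit of one summand, so it is $e\alpha$-sparse by Lemma 7. $\square$

## 4. Covering Summarized Matroids

In this section we prove Theorem 4. Let $w=\lceil4\ln n\rceil$. A *table with $N$ colors* assigns to each cell $(x,\ell)\in X\times[w]$ an independent, uniformly random color from $[N]$. We call $x$ the row of the cell and $\ell$ its column. The shared random string contains one table for each power of two $N<n$.

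A *conflict* of a matroid $Q$ is a set of cells $\{(x,\ell_x):x\in C\}$ that all have the same color, where $C$ is a circuit of $Q$. Its *height* is $\sum_{x\in C}\ell_x$.

**The encoder.** Given $M$, fix a reduction $Q$ as in Theorem 3, without looking at the tables. Write down $\alpha(M)$. Then, for each power of two $N$ with $4e\,\alpha(M)/\epsilon\le N<n$, list all conflicts of $Q$ of height at most $w$ in the table with $N$ colors.

**The decoder.** Write $\alpha_i=\alpha(M_i)$ and $a=\sum_i\alpha_i$. Let $N$ be the least power of two with $N\ge4ea/\epsilon$, so that $N<22a/\epsilon$. If $N\ge n$, output the partition into singletons. Otherwise, use the table with $N$ colors and the conflicts listed for it, as follows.

1. Give every $x\in X$ a pointer $\ell(x)=1$. Call the cells $(x,\ell(x))$ *current*.
2. While some listed conflict consists of current cells, *resolve* the first such conflict by adding one to the pointer of each of its rows.
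3. Give each element the color of its current cell, and output the color classes.

A listed conflict has at least two cells and height at most $w$, so it uses only columns below $w$. The pointers therefore stay inside the table. They never decrease, so each listed conflict is resolved at most once, and the decoder runs in polynomial time.

### 4.1. The Summaries Are Short

**Lemma 8.** *The expected length of a summary is $O(n^{1+\epsilon}\log^3n)$.*

*Proof.* Let $\alpha=\alpha(M)$, and fix $N\ge4e\alpha/\epsilon$. For a circuit of size $g$, there are $\binom wg$ ways to choose positive column numbers with sum at most $w$. Each choice is a conflict with probability $N^{1-g}$. So the expected number of conflicts listed for this circuit is
$$\binom wgN^{1-g}\le w\binom{w-1}{g-1}\Big(\frac\epsilon4\Big)^{g-1}(e\alpha)^{1-g}\le w\Big(1+\frac\epsilon4\Big)^{w-1}(e\alpha)^{1-g}\le w\,n^\epsilon(e\alpha)^{1-g}.$$

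Since $Q$ is $e\alpha$-sparse, the expected number of listed conflicts that use a given row is at most $wn^\epsilon$. The expected total number of cells in the list is therefore at most $wn^{1+\epsilon}$. Each cell takes $O(\log n)$ bits, and there are $O(\log n)$ values of $N$. $\square$

### 4.2. The Output Is a Cover

**Lemma 9.** *Let $N\ge4ea/\epsilon$ be an integer. Run steps 1–3 on a table with $N$ colors, listing all conflicts of height at most $w$ of the reductions $Q_1,\dots,Q_k$. With probability at least $1-1/n$, every color class is independent in every $M_i$.*

*Proof.* In this proof, a circuit means a circuit of some $Q_i$. A *witness tree* is a finite rooted unordered tree labeled by circuits, in which the label of each child meets the label of its parent, and siblings have disjoint labels. The *cost* of a witness tree $\tau$ with labels $C_v$ is $m(\tau)=\sum_v(|C_v|-1)$.

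*A failure produces a costly tree.* Suppose a color class is dependent in some $M_i$. Then it is dependent in $Q_i$, so at termination some conflict consists of current cells. This conflict is not listed, so its height exceeds $w$. Call it $K_z$, where $K_1,\dots,K_{z-1}$ are the resolved conflicts in order. Let $C_j$ be the circuit of $K_j$.

We build a tree with root $z$. For $j=z-1,\dots,1$, if $C_j$ meets $C_{j'}$ for some node $j'$ already in the tree, we make $j$ a child of a deepest such node. Otherwise we skip $j$. The construction has the following property: if $j'$ is a node, $j<j'$, and $C_j\cap C_{j'}\ne\emptyset$, then $j$ is a node and is strictly deeper than $j'$.

In particular, nodes of equal depth have disjoint circuits. So labeling each node $j$ by $C_j$, and forgetting the indices, gives a witness tree $\tau$.

The same property shows that, for a node $j$ and $x\in C_j$, the column of $K_j$ in row $x$ is one more than the number of deeper nodes whose labels contain $x$. Thus $\tau$ alone determines the cells of the conflicts at its nodes. These sets of cells are pairwise disjoint, and each must be monochromatic. Hence a given $\tau$ is produced with probability at most $N^{-m(\tau)}$.

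Applying the formula for the columns at the root, and using $|C_v|\ge2$, we get
$$w<\text{height}(K_z)\le\sum_v|C_v|\le2m(\tau).$$
So $m(\tau)>2\ln n$.

*The trees have small total weight.* Let $q=1/(4ea)$. Let $W_h(x)$ be the sum of $q^{m(\tau)}$ over the witness trees of depth at most $h$ whose root label contains $x$, and put $W_{-1}(x)=0$. We show by induction that $W_h(x)\le1$.

Assign to each child of the root the smallest element that its label shares with the root label. Different children receive different elements. Therefore
$$W_h(x)\le\sum_{C\ni x}q^{|C|-1}\prod_{y\in C}\big(1+W_{h-1}(y)\big)\le\sum_{C\ni x}q^{|C|-1}2^{|C|}\le\sum_{C\ni x}(ea)^{1-|C|},$$
where the last step uses $2^{|C|}\le4^{|C|-1}$. A circuit $C$ of $Q_i$ satisfies $(ea)^{1-|C|}\le(\alpha_i/a)(e\alpha_i)^{1-|C|}$. By sparsity, the last sum is at most $\sum_i\alpha_i/a=1$.

It follows that $\sum_\tau q^{m(\tau)}\le n$, summing over all witness trees. Since $1/N\le\epsilon q$ and $\epsilon<1/e$, the probability of failure is at most
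$$\sum_{\tau:\,m(\tau)>2\ln n}(\epsilon q)^{m(\tau)}\le n\,\epsilon^{2\ln n}\le\frac1n.\qquad\square$$

Lemmas 8 and 9 together prove Theorem 4.

## 5. Lower Bounds for Summaries

In this section we prove Theorem 5. The first matroid will have many randomly placed dependent sets of a common size $g$, and the second will be a random partition matroid. A short summary can guarantee the independence of only a limited family of $g$-sets. We show that the partition matroid forces the decoder to use $g$-sets outside any such family.

Fix $\lambda$, and define the constants
$$\alpha=32\lambda+1,\qquad N=2\lambda\alpha,\qquad u=\frac1{4N^{\alpha}},\qquad\kappa=\frac{u^{\alpha+1}}{4\alpha}.$$
Choose $\gamma\in(0,1)$ with $N\gamma\ln(e/\gamma)\le\kappa/8$.

We take $n$ large in terms of $\lambda$. We may assume that $\alpha$ divides $n$. Indeed, padding both matroids with fewer than $\alpha$ coloops preserves their cover numbers, and the loss is absorbed by decreasing $c$ and $\gamma$ in the final bounds.

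For an integer $g$ with $3\le g\le\gamma n$, put
$$R=\frac{4n}\alpha,\qquad t=\Big\lceil\frac{\kappa n}N\Big\rceil,\qquad p=\frac{n}{\binom Rg\ln n}.$$
Then $g\le t/8$, $g\le R/4$ and $p\le1$.

Let $\mathcal F$ contain each $g$-subset of $X$ independently with probability $p$. Let $P$ be a uniformly random partition of $X$ into parts of size $\alpha$, independent of $\mathcal F$. We identify $P$ with its partition matroid, which has cover number $\alpha$. A *$P$-coloring* is a partition of $X$ into $N$ possibly empty classes, each having at most one element in each part of $P$.

### 5.1. The Random Sets Can Be Made Dependent

Call $\mathcal F$ *thin* if every $Y\subseteq X$ with $|Y|\le R$ contains at most $|Y|/2$ members of $\mathcal F$.

**Lemma 10.** *The family $\mathcal F$ is thin with probability $1-o(1)$.*

*Proof.* Let $|Y|=y$, where $1\le y\le R$. The number of members inside $Y$ is binomial with mean
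$$\mu=p\binom yg\le\frac n{\ln n}\Big(\frac yR\Big)^3.$$
Thus $2e\mu/y\le\eta\,(y/n)^2$, where $\eta=2e(\alpha/4)^3/\ln n=o(1)$.

A binomial variable with mean $\mu$ is at least a positive integer $j$ with probability at most $(e\mu/j)^j$. So $Y$ contains more than $y/2$ members with probability at most $(2e\mu/y)^{y/2}\le(y/n)^y\eta^{y/2}$. There are at most $(en/y)^y$ sets of size $y$, and $\sum_{y\ge1}(e\sqrt\eta)^y=o(1)$. $\square$

**Lemma 11.** *If $\mathcal F$ is thin, there is a loopless matroid $M_{\mathcal F}$ on $X$ with cover number at most $\alpha$ in which every member of $\mathcal F$ is dependent.*

*Proof.* Let $\delta(Y)$ be $|Y|$ minus the number of members of $\mathcal F$ inside $Y$. This function is submodular, and $\delta(Y)\ge|Y|/2$ whenever $|Y|\le R$. Define
$$f(A)=\min\big(\{R/4\}\cup\{\delta(Y):A\subseteq Y\subseteq X,\ |Y|\le R\}\big).$$
Then $f$ is integer valued and monotone, and
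$$\min(R/4,\,|A|/2)\le f(A)\le|A|.$$

We check that $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. If $f(A)$ or $f(B)$ equals the maximum possible value $R/4$, this follows from monotonicity. Otherwise the two minima are attained by sets $Y\supseteq A$ and $Y'\supseteq B$, each of size less than $R/2$. Then $|Y\cup Y'|\le R$, and
$$f(A)+f(B)\ge\delta(Y\cup Y')+\delta(Y\cap Y')\ge f(A\cup B)+f(A\cap B).$$

So $f$ is the rank function of a loopless matroid. Every $C\in\mathcal F$ has $f(C)\le\delta(C)=g-1$ and is therefore dependent. Finally, the lower bound on $f$ gives $|A|\le\alpha f(A)$ for every $A$. By Edmonds' theorem [12], this condition is equivalent to the cover number being at most $\alpha$. $\square$

A $\lambda$-good output for the pair $(M_{\mathcal F},P)$ is thus a $P$-coloring in which no class contains a member of $\mathcal F$.

### 5.2. Colorings Cannot Stay Inside a Small Family

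Call a family $\mathcal G$ of $g$-subsets of $X$ *small* if $|\mathcal G|\le2^g\binom Rg$. This subsection proves the following.

**Lemma 12.** *Let $\mathcal G$ be a fixed small family. With probability at least $1-e^{-\kappa n/8}$ over $P$, every $P$-coloring has a class containing at least $\binom tg$ sets of size $g$ that are not in $\mathcal G$.*

We first show that a class with few such sets lies almost entirely inside one of a few containers.

**Lemma 13.** *For every small $\mathcal G$ there is a collection of at most $(en/g)^g$ subsets of $X$, called containers, with the following properties. Each container has size at most $2R$. If a set $A$ has at least $t$ elements outside each container, then $A$ contains at least $\binom tg$ sets of size $g$ that are not in $\mathcal G$.*

*Proof.* For $|S|\le g$, let $D(S)$ be $(g-|S|)!$ times the number of members of $\mathcal G$ containing $S$. If $|S|<g$, then $D(S)=\sum_{x\notin S}D(S\cup\{x\})$. Hence the set
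$$\Gamma(S)=\{x\notin S: D(S\cup\{x\})>D(S)/(2R)\}$$
has at most $2R$ elements. The containers are the sets $\Gamma(S)$ with $|S|<g$, of which there are at most $(en/g)^g$.

Given $A$ as in the statement, pick distinct elements $x_1,\dots,x_g\in A$ in order, subject to $x_j\notin\Gamma(\{x_1,\dots,x_{j-1}\})$. There are at least $t(t-1)\cdots(t-g+1)$ such sequences, so they give at least $\binom tg$ different sets. Each satisfies
$$D(\{x_1,\dots,x_g\})\le\frac{D(\emptyset)}{(2R)^g}\le\frac{g!\binom Rg}{R^g}<1,$$
and so is not in $\mathcal G$. $\square$

Next we show that a coloring is unlikely to fit a given sequence of containers.

**Lemma 14.** *Fix sets $\Gamma_1,\dots,\Gamma_N\subseteq X$, each of size at most $2R$. With probability at least $1-e^{-\kappa n/4}$, every $P$-coloring $A_1,\dots,A_N$ has $|A_j\setminus\Gamma_j|\ge t$ for some $j$.*

*Proof.* Let $L(x)=\{j:x\in\Gamma_j\}$. Since $\sum_x|L(x)|\le2RN=16\lambda n<\alpha n/2$, at least $n/2$ elements have $|L(x)|\le\alpha-1$. So there is a set $J\subseteq[N]$ of size $\alpha-1$ for which
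$$U=\{x:L(x)\subseteq J\}$$
has at least $n/(2N^\alpha)=2un$ elements.

Consider a part of $P$ that lies inside $U$. Its $\alpha$ elements belong to different classes, so one of them belongs to a class $A_j$ with $j\notin J$. That element is in $A_j\setminus\Gamma_j$. It therefore suffices to show that at least $\kappa n$ parts lie inside $U$.

Generate $P$ by cutting a random ordering of $X$ into consecutive blocks of size $\alpha$. Each element of the first $\lfloor un/\alpha\rfloor$ blocks lies in $U$ with probability at least $u$, whatever the earlier elements were. So the number of parts inside $U$ stochastically dominates a binomial variable with mean $\lfloor un/\alpha\rfloor u^\alpha\ge2\kappa n$. By the Chernoff bound, it is less than $\kappa n$ with probability at most $e^{-\kappa n/4}$. $\square$

*Proof of Lemma 12.* By the choice of $\gamma$, there are at most $(en/g)^{gN}\le e^{\kappa n/8}$ sequences of $N$ containers. So with probability at least $1-e^{-\kappa n/8}$, the conclusion of Lemma 14 holds for all of them.

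In that event, every $P$-coloring has a class with at least $t$ elements outside each container. Otherwise we could choose, for every $j$, a container $\Gamma_j$ with $|A_j\setminus\Gamma_j|<t$. Lemma 13 applies to this class. $\square$

### 5.3. Randomized Summaries Are Superlinear

*Proof of Theorem 5, part 1.* Set
$$g=\Big\lfloor\frac{\ln n}{2\ln(2N/\kappa)}\Big\rfloor,\qquad B=\Big\lceil\frac3p\Big\rceil,\qquad T=\Big\lfloor\frac{2^gn}{4\ln n}\Big\rfloor.$$
Since $g\le t/2$ and $R\le n$, we have $\binom tg/\binom Rg\ge(\kappa/(2N))^g\ge n^{-1/2}$. So $p\binom tg\ge\sqrt n/\ln n\ge4$. It follows that
$$B\le\frac4p\le\binom tg\qquad\text{and}\qquad TB\le2^g\binom Rg.$$

Suppose the scheme has size $s$. By Markov's inequality, for every thin $\mathcal F$ and every $P$, with probability at least $1/4$ the summary of $M_{\mathcal F}$ has at most $4s$ bits and the output is $\lambda$-good. By Lemma 10 and averaging, we can fix the shared string so that, with probability at least $1/8$ over $(\mathcal F,P)$, the family is thin and both of these events occur.

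Say that a string $\sigma$ *serves* $(\mathcal F,P)$ if the decoder, given $\sigma$ and $P$, outputs a $P$-coloring in which no class contains a member of $\mathcal F$. Draw $\mathcal F$ and partitions $P_1,\dots,P_T$, all independently. Conditioning on $\mathcal F$ and applying Jensen's inequality shows that, with probability at least $8^{-T}$, a single string of length at most $4s$ serves all the pairs $(\mathcal F,P_i)$.

We now bound this probability from above for one fixed string $\sigma$. We reveal the partitions one at a time, and maintain the family $\mathcal G$ of $g$-sets whose membership in $\mathcal F$ has been revealed. Initially $\mathcal G$ is empty. Each step adds at most $B$ sets, so $\mathcal G$ is always small. Step $i$ reveals $P_i$ and has three cases.

- If the conclusion of Lemma 12 fails for $\mathcal G$ and $P_i$, the step *passes*.
- Otherwise, if the output on $\sigma$ and $P_i$ is not a $P_i$-coloring, the step does not pass.
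- Otherwise, some output class contains $B$ sets of size $g$ that are not in $\mathcal G$. We add them to $\mathcal G$ and reveal whether they are in $\mathcal F$. The step *passes* if none of them is.

If $\sigma$ serves all $T$ pairs, then every step passes. Conditioned on the earlier steps, a step passes with probability at most
$$e^{-\kappa n/8}+(1-p)^B\le e^{-\kappa n/8}+e^{-3}<\frac1{16}.$$

A union bound over $\sigma$ now gives $8^{-T}\le2^{4s+1}16^{-T}$. Hence $s\ge(T-1)/4=\Omega(2^gn/\ln n)$. Since $\ln(2N/\kappa)=O(\lambda^2\log\lambda)$, we have $2^g=n^{\Omega(1/(\lambda^2\log\lambda))}$, which proves the claim. $\square$

### 5.4. Deterministic Summaries Are Exponential

*Proof of Theorem 5, part 2.* Take $g=\lfloor\gamma n\rfloor$, and let $s$ be the size of the scheme. Let $\sigma$ be the summary of $M_{\mathcal F}$ for some thin $\mathcal F$. For every $P$, the output on $\sigma$ and $P$ is a $P$-coloring. Let $\mathcal G_\sigma$ be the family of all $g$-sets contained in a class of at least one of these outputs.

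If $\mathcal G_\sigma$ were small, Lemma 12 would give a $P$ whose output has a class containing a $g$-set outside $\mathcal G_\sigma$. This contradicts the definition of $\mathcal G_\sigma$. Hence $p|\mathcal G_\sigma|>2^gn/\ln n\ge2^g$.

Every thin family whose matroid has summary $\sigma$ is disjoint from $\mathcal G_\sigma$. The random family is disjoint from $\mathcal G_\sigma$ with probability at most $\exp(-2^g)$. Summing over $\sigma$ and using Lemma 10 gives $1/2\le2^{s+1}\exp(-2^g)$. So $s\ge2^g-2$. $\square$

## 6. Applications of Our Techniques

We record three consequences for loopless matroids.

1. **Short random lists suffice.** Let $N\ge33\sum_i\alpha(M_i)$, and let each element sample $\lceil4\ln n\rceil$ colors from $[N]$ independently and uniformly. With probability at least $1-1/n$, every element can be given one of its sampled colors so that each color class is independent in every $M_i$. This is Lemma 9 with $\epsilon=1/3$.

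2. **The encoder can be deterministic if the decoder is randomized.** Let the summary of $M$ list $\alpha(M)$ and all circuits of size at most $w$ in its sparse reduction. There are at most $n(e\,\alpha(M))^{w-1}$ of them, so the summary has $n^{O(\log(2\alpha(M)))}$ bits. The decoder can draw its own table and find all conflicts of height at most $w$. By Lemma 9, its output is $33$-good with probability at least $1-1/n$.

3. **No small class can replace partition matroids.** Let $\mathcal K$ be a class with $2^{2^{o(n)}}$ matroids on each $n$-element ground set, and let $\lambda\ge2$ be an integer. Then some matroid $M$ has no reduction in $\mathcal K$ with cover number at most $\lambda\,\alpha(M)$. Otherwise the encoder could name such a reduction in $2^{o(n)}$ bits. By [10], an optimal cover for two such reductions is $\lambda$-good, contradicting Theorem 5. This applies in particular to the class of all representable matroids, which has $2^{O(n^3)}$ members on $n$ elements [22].

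## 7. Conclusion and Open Problems

With shared randomness, every loopless matroid has a nearly linear summary that serves the purpose of a $(1,O(1))$-decomposition in computing covers. Several questions remain.

- Can summaries as in Theorem 4 be computed in polynomial time from an independence oracle?
- The optimal exponent lies between $1+\Omega(1/(\lambda^2\log\lambda))$ and $1+O(1/\lambda)$. What is its true dependence on $\lambda$?
- Is there a scheme of polynomial size whose output is $1$-good with high probability, nearly matching what is possible with full access to the matroids?
- Is polynomial size possible for some constant $\lambda$ when only the decoder is randomized?
- What is the least constant that can replace $e$ in Theorem 3?
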